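# Forward Stability of Real Invariant Subspaces under Perturbations Preserving the Gohberg–Kaashoek Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider perturbations of a real or complex matrix that preserve its Gohberg–Kaashoek numbers. We determine which spectra can be carried by perturbed invariant subspaces that converge to a given one. This classifies the real invariant subspaces that are forward stable under such real perturbations, and extends the parity condition of Bart, Gohberg and Kaashoek to every Jordan structure. For an arbitrary convergent sequence of real matrices, we also characterize convergence of the lattices of real invariant subspaces. Finally, a $6\times6$ example shows that Jordan structure does not decide whether a complete real Schur factorization persists.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Each invariant subspace $\mathcal M\subset\mathbb F^n$ of a matrix $A_0\in\mathbb F^{n\times n}$ gives a *block Schur factorization* $A_0=U_0T_0U_0^*$. Here $U_0$ is orthogonal or unitary, its leading columns span $\mathcal M$, and $T_0$ is block upper triangular with two diagonal blocks.

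Write $\operatorname{Inv}A$ for the set of $A$-invariant subspaces of $\mathbb F^n$, $\theta$ for the gap metric, and $\operatorname{dist}$ for the resulting Hausdorff distance. We say that $\mathcal M$ *survives* along $A_\nu\to A_0$ if some $\mathcal M_\nu\in\operatorname{Inv}A_\nu$ converge to $\mathcal M$. Equivalently, the $A_\nu$ have block Schur factorizations with $U_\nu\to U_0$ and $T_\nu\to T_0$.

Let $m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of $A$ at $\lambda$, padded with zeros. The *Gohberg–Kaashoek (GK) numbers* are $m_i(A)=\sum_\lambda m_i(A,\lambda)$. They are the degrees of the invariant factors $p_1,p_2,\dots$ of $A$, ordered so that $p_{i+1}\mid p_i$.

Over $\mathbb C$ these numbers govern survival. Olshevsky [13], continuing work of Gohberg and Rodman [6], related them to the distance between lattices of invariant subspaces. Minenkova, Nitch-Griffin and Olshevsky [11, 12] identified their preservation as the condition for forward stability of the complex Schur form.

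This leaves two questions. Can we prescribe the eigenvalues of the leading block of $T_\nu$? Can we keep the factorization real when the matrices are real? For unrestricted perturbations, the second question has a classical answer.

**Proposition 1.1** (Arbitrary real perturbations; [1], [5, §15.9]). *A real invariant subspace of a real matrix $A_0$ survives along every real sequence $A_\nu\to A_0$ if and only if:*

- *at each eigenvalue with several Jordan blocks, its component is zero or the whole root subspace;*
- *at each real eigenvalue with a single Jordan block, of even size, its component has even dimension.*

Preserving the GK numbers removes the first restriction. We will see that the second is then controlled by the *drops*
$$d_i(A,\lambda)=m_i(A,\lambda)-m_{i+1}(A,\lambda).$$
We begin with the whole lattice. Fix disjoint closed discs centered at the eigenvalues of $A_0$.

**Theorem 1.2** (Real lattices. Criterion for convergence). *Let $A_\nu\to A_0$ be real matrices and $\mathbb F=\mathbb R$. Then $\operatorname{dist}(\operatorname{Inv}A_\nu,\operatorname{Inv}A_0)\to0$ if and only if the following hold for all large $\nu$.*

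1. *$A_\nu$ and $A_0$ have the same GK numbers.*
2. *Whenever $\lambda$ is real and $d_i(A_0,\lambda)>0$, the disc about $\lambda$ contains a real $\mu$ with $d_i(A_\nu,\mu)>0$.*

*The lattices converge along every real GK-preserving sequence if and only if all nonzero drops of $A_0$ at real eigenvalues are odd.*

To treat one subspace we need finer data. Suppose first that $A_0$ has a single eigenvalue $\lambda\in\mathbb F$. Put $N=A_0-\lambda I$, and split $\mathbb F^n=\bigoplus_i\mathcal V_i$ into Jordan blocks of sizes $m=m_1\ge m_2\ge\dots$. Write $[l]=\{1,\dots,l\}$.

Draw a diagram with rows of lengths $m_i$. Its *columns* are indexed by $[m]$, and their heights $k_j=\#\{i:m_i\ge j\}$ are the dual GK numbers. The columns of height $i$ form the *group* $D_i=[m_i]\setminus[m_{i+1}]$, whose size is the $i$th drop. For $S\subset[m]$, put $h_i=|S\cap[m_i]|$ and
$$\mathcal H_S=\bigoplus_i\ker (N|_{\mathcal V_i})^{h_i}=\sum_i\ker N^{h_i}\cap\operatorname{Im}N^{m_i-h_i}.$$
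The two expressions agree because $h_i$ and $m_i-h_i$ are both nonincreasing. Thus $\mathcal H_S$ does not depend on the splitting. Writing $a(S)=\sum_{j\in S}a_j$, we attach to $\mathcal M\in\operatorname{Inv}A_0$ the set
$$P(\mathcal M)=\{a\in\mathbb Z^m:\ a([m])=\dim\mathcal M,\quad a(S)\le\dim(\mathcal M\cap\mathcal H_S)\ \text{ for all }S\subset[m]\}.$$
Taking $S=\{j\}$ and its complement gives $0\le a_j\le k_j$. For a general $A_0$, we make this construction in the root subspace of each eigenvalue $\lambda$ and write $P_\lambda(\mathcal M)$.

**Theorem 1.3** (Same GK numbers. Stable real subspaces). *Let $\mathcal M$ be a real invariant subspace of any real matrix $A_0$. The following are equivalent.*

*(a) $\mathcal M$ survives along every real sequence $A_\nu\to A_0$ having the GK numbers of $A_0$.*

*(b) There are $K,\gamma,\varepsilon>0$ such that every real $A$ with the GK numbers of $A_0$ and $\|A-A_0\|<\varepsilon$ has a real invariant subspace within gap $K\|A-A_0\|^\gamma$ of $\mathcal M$.*

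*(c) For each real eigenvalue $\lambda$, some $a\in P_\lambda(\mathcal M)$ has an even sum over every group of even size.*

For one Jordan block there is one nonempty group, and (c) is the parity condition of Proposition 1.1.

For a different picture, let $N$ have blocks of sizes $3$ and $1$. The groups are $\{1\}$ and $\{2,3\}$, with $\mathcal H_{\{1\}}=\ker N$ and $\mathcal H_{\{2,3\}}=\operatorname{Im}N$. Every invariant line satisfies (c). The invariant planes form a circle, and only two of them satisfy (c), namely $\ker N$ and $\operatorname{Im}N$.

Both theorems rest on the answer to the first question. A *labeling* of a matrix with GK numbers $m_i$ is a vector $z\in\mathbb C^m$ such that its invariant factors are
$$p_i(s)=\prod_{j\le m_i}(s-z_j).\tag{1}$$
In other words, the roots of $p_i/p_{i+1}$ are assigned to the columns in $D_i$.

If $\mathbb F=\mathbb R$, a labeling also includes an involution $\tau$ of $[m]$. It preserves each group, satisfies $z_{\tau(j)}=\bar z_j$, and fixes exactly those $j$ for which $z_j$ is real. If $\mathbb F=\mathbb C$, we let $\tau$ be the identity.

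**Theorem 1.4** (Same GK numbers. Prescribed spectrum). *Let $A_0\in\mathbb F^{n\times n}$ have a single eigenvalue, and let $\mathcal M\in\operatorname{Inv}A_0$. Let $A_\nu\to A_0$ be matrices over $\mathbb F$ with the GK numbers of $A_0$ and labelings $(z^\nu,\tau_\nu)$. For monic polynomials $q_\nu$, the following are equivalent.*

*(a) There are $\mathcal M_\nu\in\operatorname{Inv}A_\nu$ converging to $\mathcal M$ such that $A_\nu|_{\mathcal M_\nu}$ has characteristic polynomial $q_\nu$ for all large $\nu$.*

*(b) For each large $\nu$ there is a $\tau_\nu$-invariant $a\in P(\mathcal M)$ with $q_\nu(s)=\prod_j(s-z_j^\nu)^{a_j}$.*

*If these hold and $\mathbb F=\mathbb C$, one can achieve $\theta(\mathcal M_\nu,\mathcal M)=O(\|A_\nu-A_0\|^{1/m})$.*

By Lemma 2.3, a general $A_0$ is handled by applying this theorem at each eigenvalue, with $\mathbb F=\mathbb C$ at the nonreal ones.

One might expect a similar criterion for the complete *real Schur factorization*. There $U$ is orthogonal, and the diagonal blocks of $T$ are $1\times1$, or $2\times2$ with nonreal eigenvalues. No such criterion exists.

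**Theorem 1.5** (Real Schur form. Jordan structure does not decide). *There are a real Schur factorization $A_0=U_0T_0U_0^{\top}$ of order $6$ and two real sequences converging to $A_0$ with the following properties.*

- *All their terms have the GK numbers of $A_0$. They are diagonalizable over $\mathbb C$, with two simple real eigenvalues and one conjugate pair of double eigenvalues.*
- *The first sequence has real Schur factorizations with $U_\nu\to U_0$. The second has none.*

The closest earlier result to Theorem 1.4 that we know is due to Pappas and Rapoport [14]. Translated to matrices, their description of local models gives the complex equivalence when all Jordan blocks of $A_0$ have equal size and the perturbations are diagonalizable. Degenerations of Hessenberg varieties within a GK class, there called a sheet, are studied over $\mathbb C$ in [7, 8]. Our proofs do not use these results or the stability theorems of [11, 12, 13].

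**Structure of the paper.** Section 2 reduces the problem to a polynomial model. Theorem 1.4 is proved in Section 3, and Theorems 1.3 and 1.2 are deduced from it in Section 4. Section 5 contains the example behind Theorem 1.5.

## 2. Auxiliary Results

### 2.1. Gaps

The gap between two subspaces is the norm of the difference of their orthogonal projectors. It makes the set of subspaces of $\mathbb F^n$ compact. We use three standard facts; see [5, Chapter 13].

- **(G1)** If $\mathcal M_\nu\to\mathcal M$, then for large $\nu$ we have $\mathcal M_\nu=Y_\nu\mathcal M$ with $\|Y_\nu-I\|=O(\theta(\mathcal M_\nu,\mathcal M))$.
- **(G2)** If $G_\nu\to G$ and $\operatorname{rank}G_\nu=\operatorname{rank}G$, then $\theta(\ker G_\nu,\ker G)=O(\|G_\nu-G\|)$.
- **(G3)** If $\mathcal M_\nu\to\mathcal M$ and $\mathcal H_\nu\to\mathcal H$, then $\dim(\mathcal M_\nu\cap\mathcal H_\nu)\le\dim(\mathcal M\cap\mathcal H)$ for large $\nu$.

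### 2.2. Invariant Factors

Put $\delta_i(A)=p_1\cdots p_i$. The next lemma is classical. Part (i) is in [3, 9], and its proof by cyclic dimensions is from [10].

**Lemma 2.1.** *(i) $\deg\delta_i(A)\ge\deg\delta_i(A_0)$ for all $A$ near $A_0$.*

*(ii) If $B=\begin{bmatrix}B'&E\\0&B''\end{bmatrix}$, then $\delta_i(B)$ divides $\delta_i(B')\delta_i(B'')$.*

*Proof.* Regard $\mathbb F^n$ as an $\mathbb F[s]$-module. The invariant factors of a submodule divide the corresponding ones of the module. Hence the characteristic polynomial of $A$ on a submodule with $i$ generators divides $\delta_i(A)$. Equality holds for the sum of the first $i$ cyclic summands.

So $\deg\delta_i(A)$ is the maximal rank of $[X,AX,\dots,A^{n-1}X]$ over $X\in\mathbb F^{n\times i}$. This proves (i).

For (ii), take a submodule with $i$ generators and characteristic polynomial $\delta_i(B)$. Its intersection with the space of $B'$ and its image in the quotient each have at most $i$ generators, since $\mathbb F[s]$ is a principal ideal domain. Their characteristic polynomials multiply to $\delta_i(B)$ and divide $\delta_i(B')$ and $\delta_i(B'')$, respectively. ∎

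For $z$ as in (1), let $C(z)$ be multiplication by $s$ on
$$\bigoplus_i\mathbb F[s]/(p_i).$$
We identify this space with $\mathbb F^n$ through the monomial bases. Then $C(z)$ depends polynomially on $z$, and $N=C(0)$ is nilpotent with blocks of sizes $m_i$. Write $|z|=\max_j|z_j|$.

The idea in the next proof, perturbing generators inside the kernels of the invariant factors, appears in [12, Section 4].

**Lemma 2.2.** *Let $A_\nu\to N$ have the GK numbers of $N$ and labelings $z^\nu$. Then $|z^\nu|=O(\|A_\nu-N\|^{1/m})$. For large $\nu$ there are $X_\nu$ over $\mathbb F$ with*
$$A_\nu=X_\nu C(z^\nu)X_\nu^{-1},\qquad\|X_\nu-I\|=O(\|A_\nu-N\|+|z^\nu|).$$

*Proof.* The first claim follows from $|z^\nu|^m\le\|A_\nu^m\|$ and $N^m=0$.

Let $p_i^\nu$ be the invariant factors of $A_\nu$. The kernels of $p_i^\nu(A_\nu)$ and $N^{m_i}$ both have dimension $\sum_l\min(m_i,m_l)$. By (G2), there is $g_i^\nu\in\ker p_i^\nu(A_\nu)$ within $O(\|A_\nu-N\|+|z^\nu|)$ of the generator $1$ of the $i$th summand. Let $X_\nu$ send the monomial $s^l$ of that summand to $A_\nu^lg_i^\nu$. Then $X_\nu C(z^\nu)=A_\nu X_\nu$, and the estimate follows. ∎

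### 2.3. Separating the Eigenvalues

**Lemma 2.3.** *Let $A_\nu\to A_0$. After similarities over $\mathbb F$ tending to $I$, the following hold for large $\nu$.*

*(i) Each root subspace $\mathcal R_\lambda\subset\mathbb C^n$ of $A_0$ is $A_\nu$-invariant. Invariant subspaces of $A_\nu$ are the direct sums of invariant subspaces of the restrictions $A_\nu|_{\mathcal R_\lambda}$, and they converge exactly when their components do.*

*(ii) If $A_\nu$ has the GK numbers of $A_0$, then each restriction has the GK numbers of $A_0|_{\mathcal R_\lambda}$.*

*Proof.* Let $\Pi_\lambda^\nu\to\Pi_\lambda$ be the Riesz projectors for the disc about $\lambda$. Use the similarity $\sum_\lambda\Pi_\lambda^\nu\Pi_\lambda$, which is real when the matrices are real. The restrictions have disjoint spectra, which gives (i).

Their GK numbers add up to those of $A_\nu$. By Lemma 2.1(i), no partial sum of the GK numbers of a restriction can decrease. If the totals are unchanged, so is each of these partial sums. ∎

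We identify real subspaces with their complexifications. A real invariant subspace then has real components at real eigenvalues. Its components in the upper half-plane are arbitrary complex invariant subspaces, and they determine the rest by conjugation.

## 3. Prescribed Spectrum and Forward Stability

We work in the model, with $N=C(0)$ and $\mathcal M\in\operatorname{Inv}N$. Put $f(S)=\dim(\mathcal M\cap\mathcal H_S)$ and $S^c=[m]\setminus S$.

Over $\mathbb C$, let $\mathcal H_S(z)$ consist of the vectors whose $i$th entry is a multiple of $\prod_{j\in S^c\cap[m_i]}(s-z_j)$ for every $i$. This subspace is $C(z)$-invariant and depends continuously on $z$, and $\mathcal H_S(0)=\mathcal H_S$. When the $z_j$ are distinct, it is the sum of the eigenspaces of the $z_j$ with $j\in S$.

Keeping only the columns in $S$ gives a smaller model $C_S(z)$, with invariant factors $\prod_{j\in S\cap[m_i]}(s-z_j)$. Block by block, we identify $N$ on $\mathcal H_S$ with $C_S(0)$, and $N$ on $\mathbb F^n/\mathcal H_S$ with $C_{S^c}(0)$. The distinguished subspaces of these two models are then
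$$\mathcal H_R\quad(R\subset S)\qquad\text{and}\qquad\mathcal H_{S\cup R}/\mathcal H_S\quad(R\subset S^c).\tag{2}$$

Fix labelings $z^\nu\to0$ with a common involution $\tau$. We say that $(\mathcal M,a)$ *lifts* if there are $\mathcal M_\nu\in\operatorname{Inv}C(z^\nu)$ tending to $\mathcal M$ with characteristic polynomials $\prod_j(s-z_j^\nu)^{a_j}$ for large $\nu$. It *lifts linearly* if we can also arrange $\theta(\mathcal M_\nu,\mathcal M)=O(|z^\nu|)$.

Our first lemma assembles a lift from two smaller ones.

**Lemma 3.1.** *Let $S$ be $\tau$-invariant. Put $\mathcal M'=\mathcal M\cap\mathcal H_S$ and $\mathcal M''=(\mathcal M+\mathcal H_S)/\mathcal H_S$. If $(\mathcal M',a|_S)$ and $(\mathcal M'',a|_{S^c})$ lift in the smaller models, then $(\mathcal M,a)$ lifts. The same holds for linear lifts.*

*Proof.* Extend a complement of $\mathcal M'$ in $\mathcal M$ to a complement of $\mathcal H_S$ in $\mathbb F^n$, and identify the latter with the quotient. In these coordinates
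$$N=\begin{bmatrix}C_S(0)&E\\0&C_{S^c}(0)\end{bmatrix},\qquad\mathcal M=\mathcal M'\oplus\mathcal M'',\qquad E\mathcal M''\subset\mathcal M'.$$
By (G1), the given lifts are $Y_\nu'\mathcal M'$ and $Y_\nu''\mathcal M''$ with $Y_\nu',Y_\nu''\to I$. Set
$$B_\nu=\begin{bmatrix}(Y_\nu')^{-1}C_S(z^\nu)Y_\nu'&E\\0&(Y_\nu'')^{-1}C_{S^c}(z^\nu)Y_\nu''\end{bmatrix}.$$
Then $B_\nu\to N$, and $\mathcal M$ itself is $B_\nu$-invariant, with the required characteristic polynomial.

By Lemma 2.1(ii), $\delta_i(B_\nu)$ divides
$$\delta_i(C_S(z^\nu))\,\delta_i(C_{S^c}(z^\nu))=\delta_i(C(z^\nu)),$$
which has degree $m_1+\dots+m_i$. By Lemma 2.1(i), $\delta_i(B_\nu)$ has at least this degree for large $\nu$. So $B_\nu$ and $C(z^\nu)$ have the same invariant factors.

Lemma 2.2 gives $B_\nu=X_\nu C(z^\nu)X_\nu^{-1}$ with $X_\nu\to I$, and we take $\mathcal M_\nu=X_\nu^{-1}\mathcal M$. If the given lifts are linear, then $B_\nu-N$ and $X_\nu-I$ are $O(|z^\nu|)$. ∎

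For $a\in P(\mathcal M)$, call $S$ *tight* if $a(S)=f(S)$. In that case
$$a|_S\in P(\mathcal M')\qquad\text{and}\qquad a|_{S^c}\in P(\mathcal M'').\tag{3}$$
The first inclusion is immediate from (2). For the second, the relevant intersection for $R\subset S^c$ has dimension $f(S\cup R)-f(S)\ge a(R)$, with equality for $R=S^c$.

The vectors in the next proof are the greedy vectors of Edmonds [4].

**Lemma 3.2.** *The set $P(\mathcal M)$ is nonempty. For each $a\in P(\mathcal M)$, unions and intersections of tight sets are tight.*

*Proof.* Complexification does not change $f$. For this proof we may therefore take $\mathbb F=\mathbb C$ and a sequence $z^\nu\to0$ with distinct entries.

Order the columns arbitrarily as $j_1,\dots,j_m$. Put $S_l=\{j_1,\dots,j_l\}$ and $c_{j_l}=f(S_l)-f(S_{l-1})$. A model with one column is a scalar matrix, so all its subspaces are invariant. Repeated use of Lemma 3.1 thus shows that $(\mathcal M,c)$ lifts. By (G3), for large $\nu$,
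$$c(S)=\dim(\mathcal M_\nu\cap\mathcal H_S(z^\nu))\le f(S).$$
Hence $c\in P(\mathcal M)$.

Given $S$ and $R$, choose an order in which $S\cap R$ and $S\cup R$ are initial segments. Then
$$f(S\cap R)+f(S\cup R)=c(S)+c(R)\le f(S)+f(R).$$
If $S$ and $R$ are tight for $a$, the right side equals $a(S\cap R)+a(S\cup R)$. Since $a\le f$ on all sets, $S\cap R$ and $S\cup R$ are tight. ∎

When no tight set splits the problem, we move $\mathcal M$ along a line inside $\operatorname{Inv}N$. Lines of invariant flags were used by Spaltenstein [15]. Here the essential features are that the move is defined over $\mathbb F$ and lowers each $f(S)$ by at most one. Put $\rho(\mathcal M)=\sum_{l\ge1}\dim N^l\mathcal M$.

**Lemma 3.3.** *Suppose that*
$$\dim(\mathcal M\cap\ker N)+\dim(\mathcal M\cap\operatorname{Im}N)\ge\dim\mathcal M+2.$$
*Then there are $\mathcal M^t\in\operatorname{Inv}N$, tending to $\mathcal M$ as $t\to0$ in $\mathbb F$, which contain a hyperplane of $\mathcal M$ and satisfy $\rho(\mathcal M^t)>\rho(\mathcal M)$ for small $t\ne0$.*

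*Proof.* The hypothesis says that $(\mathcal M\cap\operatorname{Im}N)/N\mathcal M$ has dimension at least two. Let $u_1,\dots,u_b$ generate the chains of a Jordan basis of $N|_{\mathcal M}$, in order of nonincreasing length. Their classes form a basis of $\mathcal M/N\mathcal M$. So some nonzero combination $u$ of $u_1,\dots,u_{b-1}$ lies in $\operatorname{Im}N$.

Replace the first generator occurring in this combination by $u$. The later chains are no longer than its chain, so we again have a Jordan basis. Let $h$ be the length of the chain of $u$, and put $v=u_b$. Then $N^hv=0$.

Write $u=Nw$. Since $u\notin N\mathcal M$, we have $w\notin\mathcal M$. Let $\mathcal M^-$ be the span of all the basis vectors except $v$, and put
$$\mathcal M^t=\mathcal M^-\oplus\operatorname{span}\{v+tw\}.$$
The space $\mathcal M^-$ contains $N\mathcal M$ and $u$, so $\mathcal M^t$ is invariant. For $t\ne0$,
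$$N^h\mathcal M^t=N^h\mathcal M\oplus\operatorname{span}\{N^{h-1}u\}.$$
The other terms of $\rho$ cannot decrease for small $t$, by semicontinuity of rank. ∎

*Proof of Theorem 1.4.* After a shift, a fixed similarity and Lemma 2.2, we may assume that $A_0=N$ and $A_\nu=C(z^\nu)$.

**(a) implies (b).** Fix a large $\nu$, write $z=z^\nu$, and work over $\mathbb C$. For an eigenvalue $\zeta$ of $C(z)$, put $J_\zeta=\{j:z_j=\zeta\}$.

On the root subspace of $\zeta$, the operator $C(z)-\zeta I$ is nilpotent. Its diagram consists of the columns $J_\zeta$, and its distinguished subspaces are the $\mathcal H_S(z)$ with $S\subset J_\zeta$. Lemma 3.2 therefore supplies integers $a_j$, $j\in J_\zeta$, with
$$a(S)\le\dim(\mathcal M_\nu\cap\mathcal H_S(z))\tag{4}$$
for $S\subset J_\zeta$, and with equality for $S=J_\zeta$.

If $\mathbb F=\mathbb R$, conjugation preserves $\mathcal M_\nu$ and takes $\mathcal H_S(z)$ to $\mathcal H_{\tau_\nu S}(z)$. We then choose the $a_j$ only for $\operatorname{Im}\zeta\ge0$ and extend by $\tau_\nu$.

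The equalities give $q_\nu=\prod_j(s-z_j)^{a_j}$. Adding over $\zeta$ proves (4) for all $S\subset[m]$. By (G3), $a\in P(\mathcal M)$.

**(b) implies (a).** There are finitely many pairs $(\tau,a)$, so we may split the sequence and assume that the pair is constant. We show that $(\mathcal M,a)$ lifts whenever $a\in P(\mathcal M)$ is $\tau$-invariant.

We use induction on $m$ and, for a fixed model, downward induction on the bounded integer $\rho(\mathcal M)$. The case $m=1$ is trivial. Let $m\ge2$, and call a set *proper* if it is neither $\emptyset$ nor $[m]$.

*Case 1: some proper tight set is $\tau$-invariant.* Apply (3), the induction on $m$, and Lemma 3.1.

*Case 2: a proper tight set $S$ exists, but none is $\tau$-invariant.* Here $\mathbb F=\mathbb R$. Interchanging a column $j$ with $\tau(j)$ changes neither $a$ nor $f$, so it preserves tightness. By Lemma 3.2, $S\cap\tau S$ and $S\cup\tau S$ are tight. Being $\tau$-invariant, they equal $\emptyset$ and $[m]$.

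Pick $j\in S$. The set $(S\setminus\{j\})\cup\{\tau(j)\}$ is tight. Hence so is its union with $S$, namely $R=S\cup\{\tau(j)\}$, and so is $R\cap\tau R=\{j,\tau(j)\}$. This last set is $\tau$-invariant, so it equals $[m]$.

Thus $m=2$, all blocks of $N$ have size two, and
$$\dim(\mathcal M\cap\ker N)=a_1=a_2=\tfrac12\dim\mathcal M.$$
It follows that $\mathcal M$ has a basis $g_l,Ng_l$ with $1\le l\le a_1$. Let $\mathcal M_\nu$ be the span of the vectors $g_l,C(z^\nu)g_l$. It tends to $\mathcal M$. The irreducible real quadratic $(s-z_1^\nu)(s-z_2^\nu)$ annihilates $C(z^\nu)$. So $\mathcal M_\nu$ is invariant and has the required characteristic polynomial.

*Case 3: no proper set is tight.* Then $f(S)\ge a(S)+1$ for every proper $S$. Since $\mathcal H_{\{1\}}=\ker N$ and $\mathcal H_{\{1\}^c}=\operatorname{Im}N$, Lemma 3.3 applies. For proper $S$,
$$\dim(\mathcal M^t\cap\mathcal H_S)\ge f(S)-1\ge a(S).$$
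So $a\in P(\mathcal M^t)$. By the induction on $\rho$, the pair $(\mathcal M^t,a)$ lifts for each small $t\ne0$.

Let $\mathcal X_\nu$ be the set of invariant subspaces of $C(z^\nu)$ with the required characteristic polynomial. Then
$$\limsup_{\nu\to\infty}\ \inf_{\mathcal L\in\mathcal X_\nu}\theta(\mathcal M,\mathcal L)\le\theta(\mathcal M,\mathcal M^t).$$
Letting $t\to0$ shows that $(\mathcal M,a)$ lifts.

**The rate over $\mathbb C$.** By Lemma 2.2, it suffices to find a linear lift for each $a\in P(\mathcal M)$. We use induction on $n$. The case $m=1$ is trivial, and a proper tight set is handled by (3) and Lemma 3.1.

Otherwise $0<a_j<k_j$ for every $j$. In particular, $\mathcal M\ne0$. Choose an eigenvector in $\mathcal M$ and a Jordan basis of $N$ containing it. By Lemma 2.2, the existence of linear lifts does not depend on the Jordan basis used for the model. We may assume that the eigenvector lies in a block $i$ with $m_i>m_{i+1}$. Put $j=m_i$.

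Replacing $p_i$ by $p_i/(s-z_j)$ gives a model of order $n-1$. It has the same set of columns, because $k_j\ge2$. Let $\pi_z$ be the reduction map onto this model. It depends polynomially on $z$, its kernel is an eigenline for $z_j$, and $\ker\pi_0\subset\mathcal M$.

The map $\pi_0$ takes $\mathcal H_S$ into the corresponding subspace of the new model. So passing from $\mathcal M$ to $\pi_0\mathcal M$ lowers each $f(S)$ by at most one. As no proper set is tight, $a-e_j\in P(\pi_0\mathcal M)$. Take a linear lift of this pair. By (G2), its preimages under $\pi_{z^\nu}$ form a linear lift of $(\mathcal M,a)$. ∎

## 4. Real Perturbations and Forward Stability

It remains to decide when $P(\mathcal M)$ contains a $\tau$-invariant vector.

**Lemma 4.1.** *Such a vector exists if and only if some $a\in P(\mathcal M)$ has an even sum over every group on which $\tau$ has no fixed point.*

*Proof.* Necessity is clear. For sufficiency, note that permutations within groups preserve $f$, and hence $P(\mathcal M)$.

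Suppose $j,j'$ lie in one group and $a_j\ge a_{j'}+2$. Then $a-e_j+e_{j'}$ lies on the segment from $a$ to the vector obtained by interchanging these two entries. So it belongs to $P(\mathcal M)$. This step lowers $\sum a_j^2$. Repeating it, we make the entries in each group differ by at most one, without changing the group sums.

For a nonempty group $D$, write $a(D)=c|D|+t$ with $0\le t<|D|$. We must place the $t$ entries equal to $c+1$ on a $\tau$-invariant subset of $D$. If $\tau$ has a fixed point in $D$, such subsets exist in every size. If it has none, then $|D|$ and $a(D)$ are even. So $t$ is even, and we use $t/2$ pairs. ∎

*Proof of Theorem 1.3.* Assume (c). By Lemma 2.3 we may treat the eigenvalues separately. At a nonreal eigenvalue, apply Lemma 3.2 and Theorem 1.4 over $\mathbb C$. At a real eigenvalue, any group without a fixed point of $\tau_\nu$ has even size. So Lemma 4.1 and Theorem 1.4 apply, and (a) follows.

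Assume (a), and fix a real eigenvalue $\lambda$ with drops $d_i$. Perturb $A_0$ only on its root subspace, using $\lambda I+C(z^\nu)$ in a real Jordan basis, with
$$p_i/p_{i+1}=\begin{cases}(s^2+\nu^{-2})^{d_i/2},&d_i\text{ even},\\ s^{d_i},&d_i\text{ odd}.\end{cases}\tag{5}$$
For large $\nu$ this preserves the GK numbers, and $\tau_\nu$ has no fixed point in any group of even size. Theorem 1.4 gives (c).

Clearly (b) implies (a). Conversely, let $\omega(t)$ be the supremum of the distance from $\mathcal M$ to $\operatorname{Inv}A$ over real $A$ with the GK numbers of $A_0$ and $\|A-A_0\|\le t$.

Represent subspaces by orthogonal projectors, and GK numbers by the rank formula in the proof of Lemma 2.1. The Tarski–Seidenberg theorem then shows that $\omega$ is semialgebraic. By (a), $\omega(t)\to0$ as $t\to0^+$. A semialgebraic function of one variable with this property is $O(t^\gamma)$ for some $\gamma>0$, by its Puiseux expansion [2]. This is (b). ∎

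*Proof of Theorem 1.2.* Every limit of invariant subspaces of the $A_\nu$ is $A_0$-invariant. By compactness, the lattices therefore converge exactly when every $\mathcal M\in\operatorname{Inv}A_0$ survives.

Suppose conditions 1 and 2 hold. At a real eigenvalue, condition 2 says that $\tau_\nu$ has a fixed point in every nonempty group. Survival follows from Lemmas 2.3, 3.2 and 4.1 and Theorem 1.4.

Now suppose that every invariant subspace survives. We first prove condition 1. Write $\mathbb R^n=\bigoplus\mathcal W_i$ with $\mathcal W_i\cong\mathbb R[s]/(p_i)$, where the $p_i$ are the invariant factors of $A_0$. Let $\mathcal G_i$ be the graph of a surjective module map $\mathcal W_i\to\mathcal W_{i+1}$. Choose $A_\nu$-invariant subspaces $\mathcal W_i^\nu\to\mathcal W_i$ and $\mathcal G_i^\nu\to\mathcal G_i$.

For large $\nu$, the $\mathcal W_i^\nu$ are cyclic and their direct sum is $\mathbb R^n$. The associated projections commute with $A_\nu$. By continuity, they map $\mathcal G_i^\nu$ bijectively onto $\mathcal W_i^\nu$ and surjectively onto $\mathcal W_{i+1}^\nu$. Thus $\mathcal W_{i+1}^\nu$ is a quotient of $\mathcal W_i^\nu$. The characteristic polynomials of these cyclic summands form a divisibility chain, so they are the invariant factors of $A_\nu$. Their degrees are the $m_i(A_0)$, which proves condition 1.

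Suppose condition 2 fails infinitely often, and pass to a subsequence on which it fails for the same $\lambda$ and $i$. Work in the root subspace of $\lambda$. Put $l=m_{i+1}$ and $d=m_i-l>0$.

Let $\mathcal M$ be generated by the vector $(s^{d-1},1)$ in blocks $i$ and $i+1$, omitting the second entry if $l=0$. Then $\dim\mathcal M=l+1$, and
$$\dim(\mathcal M\cap\ker N^l)=l,\qquad\dim(\mathcal M\cap\operatorname{Im}N^l)=1,\qquad\mathcal M\cap\operatorname{Im}N^{l+d}=0.$$
For the middle equality, note that a vector in $\operatorname{Im}N^l$ has zero entry in block $i+1$.

Since $\mathcal H_{[h]}=\ker N^h$ and $\mathcal H_{[h]^c}=\operatorname{Im}N^h$, every $a\in P(\mathcal M)$ has $a([l]^c)=1$ and $a([l+d]^c)=0$. Hence $a(D_i)=1$. But $\tau_\nu$ has no fixed point in $D_i$, so no such $a$ is $\tau_\nu$-invariant. By Theorem 1.4, $\mathcal M$ does not survive, a contradiction.

Finally, an involution of a set of odd size has a fixed point. So condition 1 implies condition 2 when all nonzero drops at real eigenvalues are odd. If one of them is even, the sequence (5) violates condition 2. ∎

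## 5. The Complete Real Schur Form

*Proof of Theorem 1.5.* For $b,w>0$ put $p=s^2+b^2$ and $q=s^2-w^2$. Let $A$ be multiplication by $s$ on
$$\mathbb R[s]/(pq)\oplus\mathbb R[s]/(p),$$
with the monomial basis taken to be orthonormal. This matrix has GK numbers $4,2$. It is diagonalizable over $\mathbb C$, with simple eigenvalues $\pm w$ and double eigenvalues $\pm ib$. As $b,w\to0$, it tends to a nilpotent matrix $A_0=N$ with blocks of sizes $4,2$.

Let $U_0$ have the columns
$$(0,s),\quad(s^3,0),\quad(s^2,0),\quad(s,0),\quad(1,0),\quad(0,1).$$
Then $U_0^\top NU_0$ is upper triangular. Write $\mathcal F_l$ for the span of the first $l$ columns, so that $\mathcal F_2=\ker N$ and $\mathcal F_4=\operatorname{Im}N$. We take $b=1/\nu$, with $w=\sqrt b$ for the first sequence and $w=b$ for the second.

Suppose there are real Schur factorizations with $U_\nu\to U_0$, and let $\mathcal F_l^\nu$ be the corresponding spans. The real eigenlines of $A$ tend to the line through $(s^3,0)$, which is not $\mathcal F_1$. Every real invariant hyperplane contains $\ker p(A)$, and hence the vector $(0,1)\notin\mathcal F_5$. So for large $\nu$ the first and last diagonal blocks are $2\times2$. Consequently
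$$\mathcal F_2^\nu\subset\ker p(A),\qquad\mathcal F_4^\nu=\mathcal F_2^\nu+\ker q(A).\tag{6}$$

We now determine when invariant subspaces satisfying (6) can tend to $\mathcal F_2$ and $\mathcal F_4$. Put $\mathcal E=(\mathbb R[s]/(p))^2$. The map $\iota(\alpha,\beta)=(q\alpha,\beta)$ identifies $\mathcal E$ with $\ker p(A)$. Reduction modulo $p$ is a surjection $\pi:\mathbb R^6\to\mathcal E$ with kernel $\ker q(A)$, and
$$\pi\iota=\operatorname{diag}(-(b^2+w^2),\,1).$$
So (6) means that $\mathcal F_2^\nu=\iota\mathcal L$ and $\mathcal F_4^\nu=\pi^{-1}\mathcal L'$, where $\mathcal L$ is a line in $\mathcal E$ over the field $\mathbb R[s]/(p)$ and $\mathcal L'=\pi\iota\mathcal L$.

The maps $\iota$ and $\pi$ converge to maps of the same ranks. The required convergence therefore holds exactly when both $\mathcal L$ and $\mathcal L'$ tend to $\mathcal L_0=\operatorname{span}_{\mathbb R}\{(s,0),(0,s)\}$.

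A line near $\mathcal L_0$ contains no nonzero constant vector. It is thus generated by $(x+ys,1)$ with real $x,y$ and $y\ne0$. It has the real basis $(x+ys,1)$, $(-yb^2+xs,s)$. So it is the graph of the map from coefficients of $s$ to constant terms given by
$$\frac1y\begin{bmatrix}x&-x^2-y^2b^2\\1&-x\end{bmatrix}.$$
For this matrix to tend to zero it is necessary that
$$|y|\to\infty,\qquad yb^2\to0.\tag{7}$$
These conditions are also sufficient when $x=0$. Passing from $\mathcal L$ to $\mathcal L'$ multiplies $x$ and $y$ by $-(b^2+w^2)$.

If $w=b$, we need both $yb^2\to0$ and $2b^2|y|\to\infty$. This is impossible, which proves the claim about the second sequence.

If $w=\sqrt b$, take $x=0$ and $y=b^{-3/2}$. Then (7) holds for both lines. Choose a real invariant subspace $\mathcal F_3^\nu$ strictly between $\mathcal F_2^\nu$ and $\mathcal F_4^\nu$; one exists because the quotient has eigenvalues $\pm w$. Since $N$ acts on $\mathcal F_4/\mathcal F_2$ as a single Jordan block, $\mathcal F_3^\nu\to\mathcal F_3$. Orthonormal bases adapted to these three subspaces can now be chosen to converge to the columns of $U_0$. They give real Schur factorizations with diagonal blocks of sizes $2,1,1,2$. ∎

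**Remark 5.1.** In this example each of $\mathcal F_2$ and $\mathcal F_4$ satisfies Theorem 1.3(c), with $a=(1,1,0,0)$ and $a=(1,1,1,1)$ respectively. What fails along the second sequence is their approximation by a nested pair.

Under GK-preserving perturbations, then, the survival of one real invariant subspace is decided by finitely many linear inequalities and parities. For longer chains, the relative rates at which the eigenvalues move also matter. We have not determined the best exponent $\gamma$ in Theorem 1.3, nor classified the stable real chains.
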